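\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\QL}{\mathcal A^{\rm QL}}
\newcommand{\HB}{\mathcal A^{\rm HBQL}}

\title{Heavy-Ball Q-Learning without Correction:\\ Exact Rates and a Sharp Momentum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that heavy-ball momentum accelerates the mean dynamics of standard Q-learning, at a fixed step-size, on every finite discounted Markov decision process (MDP) and for every full-support sampling distribution. The best previous guarantee requires a corrected update, a spectral gap, and a momentum below an unspecified radius. Let $\alpha$ be the step-size and $d_{\max}<1/\alpha$ the largest sampling probability. For every momentum $0<\beta\le(1-\sqrt{\alpha d_{\max}})^2$, the joint spectral radius (JSR) of the heavy-ball recursion is an explicit function of the JSR of Q-learning, and its distance from one is more than $1/(1-\beta)$ times larger. The same function relates the true convergence rates. The threshold is sharp: any larger momentum gives a JSR of at least one on some MDP. A finite-time bound is proved for the sampled algorithm. For corrected Q-learning and for linear function approximation, the gap assumption is removed at small step-sizes.
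\end{abstract}

\section{Introduction}

Q-learning~\cite{watkins} estimates the optimal Q-function of a Markov decision process (MDP) from sampled transitions. Sampling noise calls for a small step-size $\alpha$, and the mean error then shrinks only by a factor $1-O(\alpha)$ per iteration. A simple remedy is to add Polyak's heavy-ball term $\beta(Q_k-Q_{k-1})$~\cite{polyak}. Its effect in control problems is hard to certify, since the greedy policy changes with the iterate. The error follows a switched linear system (SLS), whose worst-case rate is a joint spectral radius (JSR).

Lee~\cite{leeC} obtained such a certificate after correcting the sampling weights so that all modes share an eigenvector. His main result~\cite[Theorem~5.1]{leeC} assumes that this direction is strictly slower than the dynamics modulo it, a condition called the projected gap. It concludes that all sufficiently small $\beta>0$ lower the JSR of the corrected recursion. The proof uses continuity and quantifies neither the admissible momentum nor the gain. It leaves open both the uncorrected recursion and acceleration in the remaining directions.

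This paper settles both questions for the tabular mean dynamics. For every MDP and every $0<\beta\le(1-\sqrt{\alpha d_{\max}})^2$ with $\alpha d_{\max}<1$, Theorem~\ref{thm:main} shows that the JSRs with and without momentum satisfy
\[
 \rho_{\rm HB}=\frac{\rho_{\rm QL}+\beta+\sqrt{(\rho_{\rm QL}+\beta)^2-4\beta}}{2},
 \qquad 1-\rho_{\rm HB}>\frac{1-\rho_{\rm QL}}{1-\beta}.
\]
At the largest admissible momentum, the rate improves from $1-\Theta(\alpha)$ to $1-\Theta(\sqrt\alpha)$. Theorem~\ref{thm:true} carries the comparison over to the trajectories themselves, and Corollary~\ref{cor:sharp} shows that the momentum range cannot be enlarged. The proof replaces the common eigenvector by a common invariant cone: in suitable coordinates, all heavy-ball modes are nonnegative matrices.

The same coordinates give a high-probability bound for the sampled algorithm (Theorem~\ref{thm:stoch}). The corrected recursion and linear function approximation need a different argument, because their modes need not be nonnegative. For these, Theorem~\ref{thm:general} proves acceleration whenever the method without momentum is stable and $(1-\beta)^2>K\alpha$, where $K$ depends on the problem. As in~\cite{leeC}, all comparisons are made at equal step-size. We do not claim that momentum beats a retuned step-size, and Section~\ref{sec:sharp} shows that under uniform sampling it cannot do so in the worst case.

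\section{Related work}

The closest works are~\cite{leeC} and its companion~\cite{leeS}. The latter treats unweighted Q-value iteration, again with a projected gap and an unquantified momentum~\cite[Theorem~6.1]{leeS}, and leaves the weighted recursion studied here to future work. The SLS model of Q-learning is taken from~\cite{leeD}, and its version with features from~\cite{leelim}. Comparison from below with an optimal-policy system appears in~\cite{leehuhe,leeSign}.

Momentum for value iteration is studied in~\cite{goyal,pid,akian}, where the accelerated rates rest on spectral information about a fixed policy. Goyal and Grand-Cl\'ement~\cite{goyal} also show that acceleration can fail on cycles and prove a lower bound for first-order methods. A different momentum scheme for Q-learning is analyzed in~\cite{weng}.

Several tools used below have antecedents. Overdamped second-order cooperative differential equations are known to preserve a partial order~\cite{baesens}, and our change of coordinates is a discrete analogue. Lemma~\ref{lem:weight} is a form of a known property of nonnegative product families~\cite{howard,blondel}. The $\ell_1$ norm of an impulse response governs robustness to time-varying perturbations~\cite{dahleh,khammash}; our lower bound realizes the worst perturbation by policies of an MDP. The effective step-size $\alpha/(1-\beta)$ and the auxiliary sequence of Section~\ref{sec:general} are familiar in optimization~\cite{ghadimi,kovachki}. The noise decomposition of Section~\ref{sec:stoch} follows Wainwright~\cite{wainwright}. To our knowledge, the exact rate formula, the sharp threshold, and the JSR comparison for general families are new.

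\section{Preliminaries}

\subsection{Notation}

Inequalities and absolute values of vectors and matrices are taken entrywise, and $v>0$ means that every entry is positive. The all-ones vector is $\one$, and $\rho(A)$ is the spectral radius of $A$. For a square matrix $A$ and a family $\mathcal H$, put
\[
 M_\beta(A):=\begin{bmatrix}A+\beta I&-\beta I\\ I&0\end{bmatrix},
 \qquad M_\beta(\mathcal H):=\{M_\beta(A):A\in\mathcal H\}.
\]
The momentum $\beta$ is written $\alpha\eta$ in~\cite{leeC}.

\subsection{Switched linear systems and the joint spectral radius}

A finite family $\mathcal H$ of real square matrices defines the SLS $x_{k+1}=A_kx_k$ with modes $A_k\in\mathcal H$. Its JSR is
\[
 \rho(\mathcal H):=\lim_{k\to\infty}\max_{A_1,\dots,A_k\in\mathcal H}\|A_k\cdots A_1\|^{1/k}.
\]
The family is irreducible if its members have no common invariant subspace other than $\{0\}$ and the whole space. We use four standard facts. The first three can be found in~\cite{jungers}, and the last in~\cite{barabanov,wirth}.
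\begin{enumerate}[label=(J\arabic*)]
\item One has $\rho(\mathcal H)\ge\rho(A)$ for $A\in\mathcal H$. The JSR is unchanged by a common similarity and by passing to the convex hull.
\item The JSR of a block triangular family is the largest JSR of its diagonal block families.
\item $\rho(\mathcal H)$ is the infimum of $\max_{A\in\mathcal H}\|A\|$ over all induced norms.
\item An irreducible family has a \emph{Barabanov norm}, that is, a norm with $\max_{A\in\mathcal H}\|Ax\|=\rho(\mathcal H)\|x\|$ for all $x$.
\end{enumerate}
Applying (J3) to the norm $\max_i|x_i|/v_i$ gives
\begin{equation}\label{eq:weight}
 v>0,\quad A\ge0\text{ and }Av\le rv\text{ for all }A\in\mathcal H
 \quad\Longrightarrow\quad\rho(\mathcal H)\le r.
\end{equation}

\subsection{Discounted Markov decision processes}

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, rewards $r(s,a,s')$, and a discount factor $\gamma\in(0,1)$. With $n=|\mathcal S||\mathcal A|$, let $P\in\R^{n\times|\mathcal S|}$ be the transition matrix and $R\in\R^n$ the expected reward. The Bellman operator is $F(Q)=R+\gamma PV_Q$, where $V_Q(s)=\max_aQ(s,a)$, and its fixed point is $Q^\star$. The set of deterministic policies is $\Theta$, and $\Theta^\star$ consists of those greedy for $Q^\star$. For a stochastic policy $\mu$, set $(\Pi^\mu Q)(s)=\sum_a\mu(a|s)Q(s,a)$. Each $\Pi^\mu$ is a convex combination of the $\Pi^\pi$, $\pi\in\Theta$.

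The number $V_Q(s)-V_{\bar Q}(s)$ lies between the smallest and largest entries of $(Q-\bar Q)(s,\cdot)$. Hence, as in~\cite{leeD}, there is a stochastic policy $\mu$ with
\begin{equation}\label{eq:selector}
 F(Q)-F(\bar Q)=\gamma P\Pi^\mu(Q-\bar Q).
\end{equation}
The sampling distribution $d>0$ has extreme entries $d_{\min}$ and $d_{\max}$, and $D=\operatorname{diag}(d)$.

\section{Heavy-ball Q-learning}\label{sec:hb}

Algorithm~\ref{alg:det} is deterministic heavy-ball Q-learning (HBQL). For $\beta=0$ it is deterministic Q-learning (QL).
\begin{algorithm}[H]
\caption{Deterministic HBQL}\label{alg:det}
\begin{algorithmic}
\Require $Q_{-1},Q_0\in\R^n$, step-size $\alpha>0$, momentum $\beta\ge0$
\For{$k=0,1,2,\dots$}
\State $Q_{k+1}\gets Q_k+\alpha D\{F(Q_k)-Q_k\}+\beta(Q_k-Q_{k-1})$
\EndFor
\end{algorithmic}
\end{algorithm}
Put $x_k:=Q_k-Q^\star$, $B_\mu:=D(\gamma P\Pi^\mu-I)$, and $A_\mu:=I+\alpha B_\mu$. By~\eqref{eq:selector}, there are stochastic policies $\mu_k$ with
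\begin{equation}\label{eq:sls}
 x_{k+1}=A_{\mu_k}x_k+\beta(x_k-x_{k-1}).
\end{equation}
The switching families to be compared are therefore
\[
 \QL:=\{A_\pi:\pi\in\Theta\},\qquad\HB:=M_\beta(\QL).
\]
The following condition is in force throughout this section. It involves neither $P$, $R$, nor $\gamma$.

\begin{assumption}\label{ass:range}
$0<\alpha d_{\max}\le1$ and $0\le\beta\le(1-\sqrt{\alpha d_{\max}})^2$.
\end{assumption}

With $q:=\sqrt\beta<1$ and $\tau:=\alpha/(1-q)^2$, the assumption says that $\tau d_{\max}\le1$. The first lemma writes a heavy-ball step as a plain step of size $\tau$ followed by two averages.

\begin{lemma}\label{lem:lift}
Let $x_k$ and $u_k$ be any sequences with $x_{k+1}=x_k+\alpha u_k+\beta(x_k-x_{k-1})$, and put $z_k:=(x_k-qx_{k-1})/(1-q)$. Then
\begin{equation}\label{eq:lift}
 z_{k+1}=qz_k+(1-q)(x_k+\tau u_k),\qquad x_{k+1}=qx_k+(1-q)z_{k+1}.
\end{equation}
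If $x_{-1}=x_0$, then $z_0=x_0$.
\end{lemma}
\begin{proof}
The recursion gives $x_{k+1}-qx_k=q(x_k-qx_{k-1})+(1-q)^2x_k+\alpha u_k$. Dividing by $1-q$ yields the first identity. The other claims follow from the definition of $z_k$.
\end{proof}

For~\eqref{eq:sls} we have $u_k=B_{\mu_k}x_k$. Thus the column vector $\xi_k:=(x_k,z_k)$ obeys $\xi_{k+1}=E_{\mu_k}\xi_k$, where
\[
 E_\mu:=\begin{bmatrix}qI+(1-q)^2N_\mu&q(1-q)I\\(1-q)N_\mu&qI\end{bmatrix},
 \qquad N_\mu:=I-\tau D+\tau\gamma DP\Pi^\mu.
\]
Since $\tau d_{\max}\le1$, both $N_\mu$ and $E_\mu$ are nonnegative. For $\beta>0$ the change of coordinates is invertible and independent of $\mu$, so $\{E_\pi:\pi\in\Theta\}$ has the same JSR as $\HB$.

For $r>2q-q^2$, define
\begin{equation}\label{eq:Lambda}
 \Lambda_\beta(r):=\frac{r+\beta+\sqrt{(r+\beta)^2-4\beta}}2.
\end{equation}
This function is continuous and increasing, and $\Lambda_0(r)=r$. The value $\lambda=\Lambda_\beta(r)$ satisfies $\lambda>q$ and $\lambda+\beta/\lambda=r+\beta$. Consequently,
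\begin{equation}\label{eq:ids}
 (1-\lambda)\Bigl(1-\frac\beta\lambda\Bigr)=1-r,\qquad\frac{(\lambda-q)^2}\lambda=r-2q+q^2.
\end{equation}
In particular, $r<1$ implies $\lambda<1$. The next lemma turns a weight vector for QL into one for HBQL.

\begin{lemma}\label{lem:transfer}
Let $r>2q-q^2$, $\lambda=\Lambda_\beta(r)$, and $\kappa:=(1-q/\lambda)/(1-q)>0$. If $A_\mu v\le rv$, then $E_\mu(v,\kappa v)\le\lambda(v,\kappa v)$. Equality holds if $A_\mu v=rv$.
\end{lemma}
\begin{proof}
We have $(1-q)^2N_\mu=A_\mu-(2q-q^2)I$. By~\eqref{eq:ids}, the second block of $E_\mu(v,\kappa v)$ is at most
\[
 \frac{(\lambda-q)^2+q(\lambda-q)}{\lambda(1-q)}\,v=\frac{\lambda-q}{1-q}\,v=\lambda\kappa v.
\]
The first block is $qv$ plus $1-q$ times the second, so it is at most $\lambda v$. Both bounds are equalities if $A_\mu v=rv$.
\end{proof}

Each $A_\pi$ is nonnegative with row sums $1-\alpha d(s,a)(1-\gamma)$. By Perron--Frobenius theory~\cite[Chapter~8]{meyer}, $\rho(A_\pi)$ has a nonnegative eigenvector and lies between the extreme row sums. Therefore
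\begin{equation}\label{eq:rows}
 2q-q^2\le1-\alpha d_{\max}<\rho(A_\pi)\le1-\alpha d_{\min}(1-\gamma)<1.
\end{equation}
A policy iteration argument now supplies one weight vector for all policies.

\begin{lemma}\label{lem:weight}
Let $\Theta'$ be $\Theta$ or $\Theta^\star$, and let $r>\max_{\pi\in\Theta'}\rho(A_\pi)$. There is $v>0$ with $A_\pi v\le rv$ for all $\pi\in\Theta'$.
\end{lemma}
\begin{proof}
For $\pi\in\Theta'$, the Neumann series gives $(rI-A_\pi)^{-1}\ge0$ and $v_\pi:=(rI-A_\pi)^{-1}\one>0$. Let $\sigma\in\Theta'$ maximize $\one^\top v_\pi$, and set $v=v_\sigma$. Policies in $\Theta'$ choose their actions independently across states. Hence some $\sigma'\in\Theta'$ satisfies $\Pi^{\sigma'}v\ge\Pi^\pi v$, and thus $A_{\sigma'}v\ge A_\pi v$, for all $\pi\in\Theta'$. Then
\[
 (rI-A_{\sigma'})(v_{\sigma'}-v)=(A_{\sigma'}-A_\sigma)v\ge0,
\]
so $v_{\sigma'}\ge v$. Maximality forces $v_{\sigma'}=v$. It follows that $A_\pi v\le A_{\sigma'}v=rv-\one$.
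\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:range} with $\beta>0$, every MDP satisfies
\begin{equation}\label{eq:main}
 \rho(\HB)=\Lambda_\beta\bigl(\rho(\QL)\bigr),\qquad 1-\rho(\HB)>\frac{1-\rho(\QL)}{1-\beta}>0.
\end{equation}
Moreover, put $\bar\lambda:=\Lambda_\beta(1-\alpha d_{\min}(1-\gamma))<1$. If $Q_{-1}=Q_0$, then
\begin{equation}\label{eq:finite}
 \|Q_k-Q^\star\|_\infty\le\gamma^{-1/2}\,\bar\lambda^k\|Q_0-Q^\star\|_\infty,\qquad k\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Let $\rho_0:=\max_{\pi\in\Theta}\rho(A_\pi)$. For $r>\rho_0$, Lemmas~\ref{lem:transfer} and~\ref{lem:weight}, together with~\eqref{eq:weight}, give $\rho(\QL)\le r$ and $\rho(\HB)\le\Lambda_\beta(r)$. Letting $r\downarrow\rho_0$ and using (J1), we obtain $\rho(\QL)=\rho_0$ and $\rho(\HB)\le\Lambda_\beta(\rho_0)$.

Conversely, take $\pi$ and $v\ne0$ with $A_\pi v=\rho_0v$. By Lemma~\ref{lem:transfer}, $\lambda=\Lambda_\beta(\rho_0)$ is an eigenvalue of $E_\pi$. This proves the equality in~\eqref{eq:main}. By~\eqref{eq:rows} we have $q<\lambda<1$, so $0<1-\beta/\lambda<1-\beta$. The inequality now follows from~\eqref{eq:ids}.

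For~\eqref{eq:finite}, apply Lemma~\ref{lem:transfer} with $v=\one$ and $r=1-\alpha d_{\min}(1-\gamma)$. Together with~\eqref{eq:ids}, it gives, for every $\mu$ and also when $\beta=0$,
\begin{equation}\label{eq:ones}
 E_\mu(\one,\kappa\one)\le\bar\lambda(\one,\kappa\one),\qquad
 1\ge\kappa^2=\frac{1-\tau d_{\min}(1-\gamma)}{\bar\lambda}\ge\gamma.
\end{equation}
Since $|\xi_0|\le\kappa^{-1}\|x_0\|_\infty(\one,\kappa\one)$ and the modes are nonnegative, induction gives $|x_k|\le\kappa^{-1}\bar\lambda^k\|x_0\|_\infty\one$.
\end{proof}

At the largest admissible momentum, $1-\beta<2\sqrt{\alpha d_{\max}}$. The distance of the JSR from one is then multiplied by more than $1/(2\sqrt{\alpha d_{\max}})$.

A JSR is only an upper bound on the rate of the nonlinear recursion, because the iterates need not realize the worst switching. The next theorem compares the iterates directly. The case $\beta=0$ is included, so part (i) identifies the true rates of both QL and HBQL.

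\begin{theorem}\label{thm:true}
Under Assumption~\ref{ass:range}, let $Q^\beta_k$ be the iterates of Algorithm~\ref{alg:det}, and put $\rho^\star:=\max_{\pi\in\Theta^\star}\rho(A_\pi)$.
\begin{enumerate}[label=(\roman*)]
\item For all initial values, $\limsup_k\|Q_k^\beta-Q^\star\|_\infty^{1/k}\le\Lambda_\beta(\rho^\star)$. If $Q_{-1}=Q_0>Q^\star$, the limit exists and equals $\Lambda_\beta(\rho^\star)$.
\item Let $Q_{-1}=Q_0$ and $0\le\beta'\le\beta$. If $F(Q_0)\le Q_0$, then $Q^\star\le Q_k^\beta\le Q_k^{\beta'}$ for all $k$. If $F(Q_0)\ge Q_0$, the reverse inequalities hold.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By~\eqref{eq:ones}, $Q_k\to Q^\star$ from any initial values. For large $k$, a greedy policy $\pi_k$ of $Q_k$ therefore lies in $\Theta^\star$. Then $V_{Q_k}-V_{Q^\star}=\Pi^{\pi_k}x_k$, and we may take $\mu_k=\pi_k$. Lemmas~\ref{lem:transfer} and~\ref{lem:weight} with $\Theta'=\Theta^\star$ give $\|x_k\|_\infty=O(\Lambda_\beta(r)^k)$ for each $r>\rho^\star$. This proves the upper bound.

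For the lower bound, choose $\pi\in\Theta^\star$ and a nonzero $v\ge0$ with $A_\pi v=\rho^\star v$. From $V_{Q_k}-V_{Q^\star}\ge\Pi^\pi x_k$ and~\eqref{eq:lift}, we get $\xi_{k+1}\ge E_\pi\xi_k$. Take $\kappa$ from Lemma~\ref{lem:transfer} with $r=\rho^\star$. Since $\xi_0>0$, we have $\xi_0\ge c(v,\kappa v)$ for some $c>0$. Hence $x_k\ge c\Lambda_\beta(\rho^\star)^kv$.

(ii) Define $\Psi_\beta(Q,Z):=(qQ+(1-q)Z^+,Z^+)$, where
\[
 Z^+:=qZ+(1-q)\{(I-\tau D)Q+\tau DF(Q)\}.
\]
This map preserves order. By Lemma~\ref{lem:lift}, $Q_k^\beta$ is the first block of $\Psi_\beta^k(Q_0,Q_0)$. If $F(Q_0)\le Q_0$, then $\Psi_\beta(Q_0,Q_0)\le(Q_0,Q_0)$, so $Q_k:=Q_k^\beta$ decreases to $Q^\star$.

The same sequence satisfies the recursion of Lemma~\ref{lem:lift} with momentum $\beta'$ and
\[
 u_k=D\{F(Q_k)-Q_k\}+\frac{\beta-\beta'}\alpha(Q_k-Q_{k-1})\le D\{F(Q_k)-Q_k\}.
\]
With the corresponding auxiliary sequence $Z'_k$, this gives $(Q_{k+1},Z'_{k+1})\le\Psi_{\beta'}(Q_k,Z'_k)$. As $\Psi_{\beta'}$ also preserves order, induction yields $Q_k\le Q_k^{\beta'}$. The case $F(Q_0)\ge Q_0$ follows by reversing the inequalities.
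\end{proof}

For example, with nonnegative rewards and $Q_{-1}=Q_0=0$, HBQL is at least as accurate as QL in every coordinate at every iteration.

\section{Sharpness of the hyperparameter conditions}\label{sec:sharp}

We now drop Assumption~\ref{ass:range} and compute the worst-case JSR under uniform sampling for all hyperparameters. Given $b>0$ and $\beta\ge0$, define
\begin{equation}\label{eq:phi}
 \phi_0=0,\qquad\phi_1=b,\qquad\phi_{k+1}=(1+\beta-b)\phi_k-\beta\phi_{k-1}\quad(k\ge1).
\end{equation}
By induction, the recursion $y_{k+1}=(1+\beta-b)y_k-\beta y_{k-1}+bu_k$ has the solution
\begin{equation}\label{eq:conv}
 y_k=\frac{\phi_{k+1}y_0-\beta\phi_ky_{-1}}b+\sum_{l=1}^k\phi_lu_{k-l}.
\end{equation}
Let $\lambda_1,\lambda_2$ be the roots of $\lambda^2-(1+\beta-b)\lambda+\beta$, with $r_0:=|\lambda_1|\ge|\lambda_2|$. If $r_0<1$, summing~\eqref{eq:phi} gives $\sum_k\phi_k=1$.

The function $S(\lambda):=\sum_{k\ge1}|\phi_k|\lambda^{-k}$ is finite, continuous, and strictly decreasing on $(r_0,\infty)$, and it tends to zero at infinity. It tends to infinity as $\lambda\downarrow r_0$, because $\phi_{k+1}-\lambda_2\phi_k=b\lambda_1^k$ implies $(\lambda+r_0)S(\lambda)\ge b/(1-r_0/\lambda)$. Thus there is a unique $\hat\lambda>r_0$ with $\gamma S(\hat\lambda)=1$.

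\begin{theorem}\label{thm:worst}
Fix $\gamma\in(0,1)$, $b>0$, and $\beta\ge0$. The supremum of $\rho(\HB)$ over all finite MDPs with discount factor $\gamma$, with $\alpha$ and $d$ chosen so that $\alpha D=bI$, equals $\hat\lambda$.
\end{theorem}
\begin{proof}
Let $\lambda>\hat\lambda$. A solution of~\eqref{eq:sls} satisfies~\eqref{eq:conv} with $u_k=\gamma P\Pi^{\mu_k}x_k$. Suppose that $\|x_0\|_\infty,\|x_{-1}\|_\infty\le1$, and put $X_k:=\max_{0\le j\le k}\lambda^{-j}\|x_j\|_\infty$. Then $X_k\le C+\gamma S(\lambda)X_k$, with $C$ independent of $k$ and of the switching. Since $\gamma S(\lambda)<1$, the $X_k$ are uniformly bounded, and $\rho(\HB)\le\lambda$.

Now let $r_0<\lambda<\hat\lambda$. As $\gamma S(\lambda)>1$, there is $m\ge1$ with
\[
 \sum_{k\le m}|\phi_k|\lambda^{-k}-\sum_{k>m}|\phi_k|\lambda^{-k}\ge\frac1\gamma.
\]
Choose signs $w_t\in\{-1,1\}$, $t\in\mathbb Z$, such that $\phi_kw_{-k}=|\phi_k|$ for $1\le k\le m$ and $w_{t+m}=-w_t$ for all $t$. Put $y_t:=\sum_{k\ge1}\phi_k\lambda^{-k}w_{t-k}$. Then $y$ has period $2m$, $\gamma y_0\ge1$, and $\gamma y_m\le-1$. By~\eqref{eq:phi},
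\begin{equation}\label{eq:periodic}
 \lambda y_{t+1}=(1+\beta-b)y_t-\beta\lambda^{-1}y_{t-1}+bw_t.
\end{equation}
Take $\mathcal S=\mathcal A=\mathbb Z/2m\mathbb Z$, and let action $a$ lead to state $a$ from every state. For each $k$, the convex hull of the numbers $\gamma y_{k+a}$, $a\in\mathcal A$, contains $[-1,1]$. Hence there is a stochastic policy $\mu_k$ with
\[
 \gamma\sum_a\mu_k(a|s)y_{k+a}=w_{k+s}\qquad\text{for all }s.
\]
Set $x_k(s,a):=\lambda^ky_{k+a}$. Then $(\gamma P\Pi^{\mu_k}x_k)(s,a)=\lambda^kw_{k+a}$, and~\eqref{eq:periodic} shows that $x_k$ solves~\eqref{eq:sls}. Since $\|x_k\|_\infty\ge\lambda^k$, convex-hull invariance gives $\rho(\HB)\ge\lambda$.
\end{proof}

This identifies exactly the momenta for which a guarantee over all MDPs is possible.

\begin{corollary}\label{cor:sharp}
For $0<b\le1$ and $\beta>0$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
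\item $\beta\le(1-\sqrt b)^2$;
\item $\rho(\HB)<\rho(\QL)$ for every MDP and all $\alpha,d$ with $\alpha d_{\max}=b$;
\item $\rho(\HB)<1$ for every MDP and all $\alpha,d$ with $\alpha d_{\max}=b$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii). By~\eqref{eq:weight} with $v=\one$, we have $\rho(\QL)<1$, so (ii) implies (iii).

Suppose that (i) fails. If $\beta\ge1$, each mode has determinant $\beta^n\ge1$, and (iii) fails. Otherwise $(1-q)^2<b<(1+q)^2$ with $q=\sqrt\beta<1$. The roots are then $qe^{\pm\mathrm i\vartheta}$ with $0<\vartheta<\pi$, and $\phi_k=bq^{k-1}\sin(k\vartheta)/\sin\vartheta$ is negative for some $k$. Thus $S(1)>\sum_k\phi_k=1$. For $\gamma\in(1/S(1),1)$ we get $\hat\lambda>1$, and (iii) fails by Theorem~\ref{thm:worst}.
\end{proof}

Theorem~\ref{thm:worst} also limits what tuning can achieve. If $\hat\lambda<1$, then $1=\gamma S(\hat\lambda)\ge\gamma\hat\lambda^{-1}\sum_k\phi_k=\gamma/\hat\lambda$. Hence $\hat\lambda\ge\gamma$ always, and value iteration ($b=1$, $\beta=0$) is optimal in the worst case. This agrees with the lower bound in~\cite{goyal}.

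Corollary~\ref{cor:sharp} concerns the JSR. For convergence of the iterates themselves, we locate the threshold only up to a constant. On a one-action cycle of length $N$ with $\alpha D=bI$, HBQL is an affine recursion, and $\alpha B_\pi$ has the eigenvalue $b(\gamma e^{2\pi\mathrm i/N}-1)$. Apply Lemma~\ref{lem:roots}, and let $\gamma\to1$ and then $N\to\infty$. This shows that, for $\beta<1$, convergence on all MDPs from all initial values requires $(1-\beta)^2\ge(1+\beta)b$. As $b\to0$, the necessary size of $1-\beta$ is asymptotically $\sqrt{2b}$, while $2\sqrt b$ is sufficient.

\section{Numerical illustration}

Consider two states and two actions, one of which keeps the state while the other changes it. Let $\gamma=0.9$, $d=\one/4$, and $\alpha=0.04$. All row sums of every $A_\pi$ equal $0.999$, so $\rho(\QL)=0.999$. For the policy that always stays, this eigenvalue is double. The projected gap therefore fails for the correction weights $\delta\ge d_{\max}$ that~\cite[Section~6]{leeC} uses in its comparison with QL. Theorem~\ref{thm:main} applies for all $0<\beta\le0.81$, and evaluating~\eqref{eq:Lambda} gives the following values.
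\begin{center}
\begin{tabular}{lccc}
\toprule
$\beta$&$0$&$0.45$&$0.81$\\
\midrule
$\rho(\HB)$&$0.99900$&$0.99818$&$0.99461$\\
$(1-\rho(\HB))/(1-\rho(\QL))$&$1$&$1.82$&$5.39$\\
\bottomrule
\end{tabular}
\end{center}

\section{Stochastic heavy-ball Q-learning}\label{sec:stoch}

Algorithm~\ref{alg:stoch} is the model-free version of HBQL with independent samples. It draws one state-action pair per iteration, whereas the corrected method of~\cite{leeC} draws two. Below, $e_i$ is the $i$th coordinate vector and $R_{\max}:=\max|r(s,a,s')|$.
\begin{algorithm}[H]
\caption{Stochastic HBQL}\label{alg:stoch}
\begin{algorithmic}
\Require $Q_{-1}=Q_0\in\R^n$, step-size $\alpha>0$, momentum $\beta\ge0$
\For{$k=0,1,2,\dots$}
\State Sample $i_k=(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot\mid s_k,a_k)$
\State $\Delta_k\gets r(s_k,a_k,s_k')+\gamma V_{Q_k}(s_k')-Q_k(i_k)$
\State $Q_{k+1}\gets Q_k+\alpha\Delta_ke_{i_k}+\beta(Q_k-Q_{k-1})$
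\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stoch}
Let $0<\alpha\le1$, $0\le\beta\le(1-\sqrt\alpha)^2$, and $\|Q_0\|_\infty\le R_{\max}/(1-\gamma)$. Fix $T\ge1$ and $p\in(0,1)$, and put $h:=\alpha/(1-\beta)$ and $\ell:=\log(2nT/p)$. With $\bar\lambda$ as in Theorem~\ref{thm:main}, and with probability at least $1-p$, all $k\le T$ satisfy
\[
 \|Q_k-Q^\star\|_\infty\le\gamma^{-1/2}\bar\lambda^k\|Q_0-Q^\star\|_\infty
 +\frac{2R_{\max}}{(1-\gamma)^2}\Bigl(\sqrt{2h\ell}+\frac43h\ell\Bigr).
\]
\end{theorem}
\begin{proof}
Here $\tau\le1$, so Assumption~\ref{ass:range} holds. Put $W:=2R_{\max}/(1-\gamma)$. If $\|Q_k\|_\infty\le W/2$, then also $\|Q_k+\tau\Delta_ke_{i_k}\|_\infty\le W/2$. By Lemma~\ref{lem:lift} and induction, $Q_k$ and its auxiliary sequence stay in this ball. Thus $|\Delta_k|\le W$. The martingale difference $w_k:=\Delta_ke_{i_k}-D\{F(Q_k)-Q_k\}$ then satisfies $|w_k(i)|\le2W$, and $w_k(i)$ has conditional variance at most $d_iW^2$.

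Define the filtered noise by $\zeta_{-1}=\zeta_0=0$ and
\[
 \zeta_{k+1}=\zeta_k+\alpha(w_k-D\zeta_k)+\beta(\zeta_k-\zeta_{k-1}).
\]
By~\eqref{eq:conv} with $b=\alpha d_i$, we have $\zeta_k(i)=d_i^{-1}\sum_{l=1}^k\phi_lw_{k-l}(i)$. Since $0<b\le(1-q)^2$, both roots lie in $[0,1)$. Hence $\phi_l=b\sum_{j=0}^{l-1}\lambda_1^j\lambda_2^{l-1-j}\ge0$ and $\sum_l\phi_l=1$. By~\eqref{eq:phi}, the sequence $\phi_{l+1}-\beta\phi_l$ starts at $b$ and does not increase, so $\phi_l\le b/(1-\beta)=hd_i$.

The sum defining $\zeta_k(i)$ therefore has terms bounded by $2hW$ and total conditional variance at most $hW^2$. Lemma~\ref{lem:freedman} and a union bound give, with probability at least $1-p$,
\[
 \max_{k\le T}\|\zeta_k\|_\infty\le\varepsilon:=W\bigl(\sqrt{2h\ell}+\tfrac43h\ell\bigr).
\]

Work on this event. The sequence $y_k:=x_k-\zeta_k$ satisfies the recursion of Lemma~\ref{lem:lift} with $u_k=B_{\mu_k}y_k+\gamma DP\Pi^{\mu_k}\zeta_k$. For $c:=\gamma\varepsilon/(1-\gamma)$,
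\[
 |\gamma DP\Pi^{\mu_k}\zeta_k|\le\gamma\varepsilon D\one=-cB_{\mu_k}\one.
\]
Thus each of the two sequences $\tilde y_k:=\pm y_k-c\one$ satisfies that recursion with an input $\tilde u_k\le B_{\mu_k}\tilde y_k$. By~\eqref{eq:lift}, its lifted state obeys $\tilde\xi_{k+1}\le E_{\mu_k}\tilde\xi_k$. Also $\tilde\xi_0\le\kappa^{-1}\|x_0\|_\infty(\one,\kappa\one)$, with $\kappa$ from~\eqref{eq:ones}. It follows that $\|y_k\|_\infty\le\gamma^{-1/2}\bar\lambda^k\|x_0\|_\infty+c$. Adding $\varepsilon$ and using $c+\varepsilon=\varepsilon/(1-\gamma)$ completes the proof.
\end{proof}

This separates the two sampled algorithms. For $\beta=(1-\sqrt\alpha)^2$ we have $h\le\sqrt\alpha$ and $1-\bar\lambda\ge\sqrt\alpha\,d_{\min}(1-\gamma)/2$. As $\alpha\to0$, any fixed accuracy and confidence are reached in $O(\alpha^{-1/2})$ samples. For $\beta=0$ and $\pi\in\Theta^\star$, on the other hand, $\E x_{k+1}\ge A_\pi\E x_k$. If $x_0=c\one$ with $c>0$, then $\E x_k\ge c(1-\alpha d_{\max}(1-\gamma))^k\one$, so QL needs $\Omega(\alpha^{-1})$ samples to halve its expected error.

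The noise term in Theorem~\ref{thm:stoch} is governed by $h$ rather than $\alpha$, and its dependence on $1-\gamma$ has not been optimized. The theorem does not improve the sample complexity of optimally tuned Q-learning~\cite{li}.

\section{Corrected Q-learning and linear function approximation}\label{sec:general}

Given features $\Phi\in\R^{n\times m}$ and a weighting $G\in\R^{m\times n}$, consider
\begin{equation}\label{eq:lfa}
 \theta_{k+1}=\theta_k+\alpha G\{F(\Phi\theta_k)-\Phi\theta_k\}+\beta(\theta_k-\theta_{k-1}).
\end{equation}
The choice $G=\Phi^\top D$ is linear Q-learning with momentum. The corrected tabular method of~\cite{leeC} has $\Phi=I$ and
\[
 G=H:=D+(\delta\one-d)d^\top,\qquad\delta>0.
\]
The corrected linear method of~\cite{leeC} also has the form~\eqref{eq:lfa}. In this section, put
\[
 \mathcal B:=\{G(\gamma P\Pi^\pi-I)\Phi:\pi\in\Theta\},\qquad
 \rho_\alpha:=\rho(I+\alpha\mathcal B),\qquad
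 \rho_{\alpha,\beta}:=\rho\bigl(M_\beta(I+\alpha\mathcal B)\bigr).
\]

\begin{assumption}\label{ass:stable}
There is $\bar\alpha>0$ with $\rho_{\bar\alpha}<1$.
\end{assumption}

The hypotheses of~\cite[Theorems~5.1 and~10.1]{leeC} imply this assumption. Under it,~\eqref{eq:selector} and (J3) show that the update with step-size $\bar\alpha$ and no momentum is a contraction in some norm. Its unique fixed point $\theta^\star$ solves $G\{F(\Phi\theta)-\Phi\theta\}=0$, and the errors $\theta_k-\theta^\star$ of~\eqref{eq:lfa} follow an SLS with JSR $\rho_{\alpha,\beta}$. The next theorem needs no common eigenvector, constant feature, or gap, and its proof applies to any finite matrix family $\mathcal B$.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:stable}, there is $K>0$, depending only on $\mathcal B$ and $\bar\alpha$, with the following property. If $\alpha>0$, $0<\beta<1$, and $\varepsilon:=K\alpha/(1-\beta)^2<1$, then $\rho_\alpha<1$ and
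\begin{equation}\label{eq:general}
 \frac{1-\varepsilon\beta}{1-\beta}\le\frac{1-\rho_{\alpha,\beta}}{1-\rho_\alpha}\le\frac{1+\varepsilon\beta}{1-\beta}.
\end{equation}
In particular, $\rho_{\alpha,\beta}<\rho_\alpha$ for every $0<\beta<1-\sqrt{K\alpha}$.
\end{theorem}
\begin{proof}
\emph{Constants.} For $0<t<t'$, the matrix $I+tB$ is a convex combination of $I$ and $I+t'B$. By (J3), $g(t):=(1-\rho_t)/t$ is therefore nonincreasing. Put $g_0:=g(\bar\alpha)>0$.

Choose a basis in which $\mathcal B$ is block triangular with irreducible diagonal families $\mathcal B^j$. After a permutation, $M_\beta(I+\alpha\mathcal B)$ is block triangular with diagonal families $M_\beta(I+\alpha\mathcal B^j)$. By (J2), all JSRs can be computed block by block. Lemma~\ref{lem:uniform} gives $L$ such that $\|B\|\le L$ for every $j$, every $B\in\mathcal B^j$, and every Barabanov norm of $I+t\mathcal B^j$ with $0<t\le\bar\alpha$. In particular, $\rho_t\ge1-tL$ for these $t$. Set
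\[
 K:=\max\Bigl\{\frac{6L^2}{g_0},\frac1{\bar\alpha}\Bigr\},\qquad
 h:=\frac\alpha{1-\beta},\qquad
 \omega:=\frac{4\beta hL}{1-\beta},\qquad
 \chi:=\frac{6\beta h^2L^2}{1-\beta},
\]
and write $g:=g(\alpha)$. The condition $\varepsilon<1$ gives
\begin{equation}\label{eq:small}
 \alpha<h<\bar\alpha,\qquad g_0\le g\le L,\qquad hL\le\frac{1-\beta}6,\qquad\omega<1,\qquad\chi\le\varepsilon\beta hg.
\end{equation}
Since $hg=(1-\rho_\alpha)/(1-\beta)$, it suffices to prove $|\rho_{\alpha,\beta}-(1-hg)|\le\chi$.

\emph{Coordinates.} Within one block, replace $(x_k,x_{k-1})$ by $y=\beta(x_k-x_{k-1})/(1-\beta)$ and $z=x_k+y$. This change is invertible, and the mode $M_\beta(I+\alpha B)$ becomes
\begin{equation}\label{eq:zy}
 z^+=(I+hB)z-hBy,\qquad y^+=\beta y+\beta hB(z-y).
\end{equation}
In any of the Barabanov norms above, the bounds $\|z\|\le c$ and $\|y\|\le\omega c$ imply, by~\eqref{eq:small},
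\begin{equation}\label{eq:y}
 \|y^+\|\le\omega c\Bigl(\beta+\frac{1-\beta}4+\beta hL\Bigr)\le\omega c(1-2hL).
\end{equation}

\emph{Upper bound.} Fix $j$ and use a Barabanov norm of $I+\alpha\mathcal B^j$. For $B\in\mathcal B^j$ and $0\le u\le\alpha$, convexity gives $\|I+uB\|\le1-ug$. We claim that
\[
 \|I+tB\|\le1-tg+L^2(t^2-\alpha^2),\qquad t\ge\alpha.
\]
This holds at $t=\alpha$. If it holds at $t$ and $0\le u\le\alpha$, the identity $I+(t+u)B=(I+uB)(I+tB)-utB^2$ gives
\[
 \|I+(t+u)B\|\le1-(t+u)g+L^2(t^2-\alpha^2)+ut(g^2+L^2).
\]
As $g\le L$, the claim holds at $t+u$, and hence for all $t\ge\alpha$.

Now $h^2-\alpha^2\le2\beta h^2$. For $\|z\|\le1$ and $\|y\|\le\omega$, equation~\eqref{eq:zy} therefore yields
\[
 \|z^+\|\le1-hg+2\beta h^2L^2+hL\omega\le1-hg+\chi.
\]
By this and~\eqref{eq:y}, every mode has norm at most $1-hg+\chi$ with respect to $\max\{\|z\|,\|y\|/\omega\}$. Thus $\rho_{\alpha,\beta}\le1-hg+\chi$.

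\emph{Lower bound.} Choose $j$ with $\rho(I+h\mathcal B^j)=\rho_h$, and use a Barabanov norm of this family. Suppose that $\|y\|\le\omega\|z\|$. Select $B\in\mathcal B^j$ with $\|(I+hB)z\|=\rho_h\|z\|$. Then
\[
 \|z^+\|\ge(\rho_h-hL\omega)\|z\|\ge(1-2hL)\|z\|.
\]
By~\eqref{eq:y} with $c=\|z\|$, we again have $\|y^+\|\le\omega\|z^+\|$. Starting from $z\ne0$ and $y=0$, this choice can be repeated indefinitely. Since $g(h)\le g$, we conclude that $\rho_{\alpha,\beta}\ge\rho_h-hL\omega\ge1-hg-\chi$.
\end{proof}

The constant $K$ comes from a compactness argument and is not explicit. The form of the condition is optimal, however. If a member of $\mathcal B$ has a nonreal eigenvalue, Lemma~\ref{lem:roots} shows that stability requires $(1-\beta)^2\ge c\alpha$ for some $c>0$.

Theorem~\ref{thm:general} concerns small step-sizes. When the projected gap does hold, the unspecified radius in~\cite[Theorem~5.1]{leeC} can be made explicit at any step-size. Take $\Phi=I$ and $G=H$. Since $H\one=\delta\one$, all modes of $I+\alpha\mathcal B$ have the eigenvector $\one$ with eigenvalue $r:=1-\alpha\delta(1-\gamma)$. Let $\bar\rho$ be the JSR of the induced family on $\R^n/\operatorname{span}\{\one\}$.

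\begin{proposition}
If $\bar\rho<r<1$ and $0<\beta<r(r-\bar\rho)/(1+r)$, then $\rho_{\alpha,\beta}<\rho_\alpha=r$.
\end{proposition}
\begin{proof}
By (J2), $\rho_\alpha=r$, and the two diagonal blocks can be treated separately. On the constant direction, the characteristic polynomial is $\lambda^2-(r+\beta)\lambda+\beta$. Nonreal or double roots have modulus $\sqrt\beta<r$. Distinct real roots lie in $(0,\Lambda_\beta(r)]$, and $\Lambda_\beta(r)<r$ by~\eqref{eq:ids}.

On the quotient, pick $\rho'>\bar\rho$ with $\beta<r(r-\rho')/(1+r)$. In a norm supplied by (J3), $\|x_{k+1}\|\le(\rho'+\beta)\|x_k\|+\beta\|x_{k-1}\|$. The JSR is thus at most the positive root of $\lambda^2-(\rho'+\beta)\lambda-\beta$. This polynomial is positive at $r$, so the root is smaller than $r$.
\end{proof}

Finally, some stability assumption is unavoidable for the corrected method. It can diverge for all hyperparameters on an MDP that Theorem~\ref{thm:main} covers.

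\begin{proposition}
There is an MDP with $55$ states and one action, together with a distribution $d>0$, for which the corrected tabular recursion has an eigenvalue of modulus greater than one for all $\alpha>0$, $\delta>0$, and $0\le\beta<1$.
\end{proposition}
\begin{proof}
Let state $i$ move deterministically to $f(i)$, where $f(i)=53$ for $i\le52$, $f(53)=54$, and $f(54)=f(55)=55$. Put $d_i=\epsilon$ for $i\le54$ and $d_{55}=1-54\epsilon$. For $z\in\mathbb C\setminus\{0\}$, set $\nu:=\epsilon(z-1)$ and $c:=1-\gamma+\nu/d_{55}$. Define $x_{55}:=1$ and $x_i:=(c+\gamma x_{f(i)})/z$ for $i\le54$. With $y:=(\gamma P-I)x$, these definitions give
\begin{equation}\label{eq:eig}
 \nu x=D(y+c\one).
\end{equation}
The function $z^3\one^\top x$ is a polynomial in $z$ of degree at most three, with coefficients continuous in $(\epsilon,\gamma)$. At $(\epsilon,\gamma)=(0,1)$ it equals
\[
 z^3+z^2+z+52=(z+4)(z^2-3z+13),
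\]
which has two roots with real part $3/2$. Hence we can fix $\epsilon>0$ small and $\gamma<1$ near one so that some root has $\operatorname{Re}z>1$.

For this root, $\operatorname{Re}\nu>0$ and $\one^\top x=0$. Summing~\eqref{eq:eig} gives $d^\top y=-c$. The matrix $B=H(\gamma P-I)$ then satisfies
\[
 Bx=\nu x-c\delta\one,\qquad B\one=-\delta(1-\gamma)\one.
\]
The vectors $x$ and $\one$ are linearly independent, so $\nu$ is an eigenvalue of $B$ for every $\delta$. Lemma~\ref{lem:roots} completes the proof.
\end{proof}

\section{Conclusion}

At a fixed step-size, heavy-ball momentum accelerates standard Q-learning without a correction or a projected gap. The JSR and the true rate are both transformed by the explicit map $\Lambda_\beta$, and $(1-\sqrt{\alpha d_{\max}})^2$ is the exact limit of a JSR guarantee over all MDPs. For corrected and linear Q-learning with small step-sizes, stability alone yields the gain $1/(1-\beta)$ to leading order. The exact threshold for convergence of the nonlinear iterates on all MDPs remains open.

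\appendix
\section{Auxiliary results}

\subsection{Location of heavy-ball eigenvalues}

The following is a consequence of the classical stability ellipse for two-step iterations.

\begin{lemma}\label{lem:roots}
Let $\alpha>0$ and $0\le\beta<1$, and let $\nu$ be an eigenvalue of $B$. If $\rho(M_\beta(I+\alpha B))\le1$, then
\[
 \alpha(1+\beta)(\operatorname{Im}\nu)^2\le-2(1-\beta)^2\operatorname{Re}\nu.
\]
\end{lemma}
\begin{proof}
Both roots of $\lambda^2-(1+\beta+\alpha\nu)\lambda+\beta$ are eigenvalues of $M_\beta(I+\alpha B)$. Write them as $r_1e^{\mathrm i\vartheta}$ and $r_2e^{-\mathrm i\vartheta}$, with $r_1,r_2\in[0,1]$ and $r_1r_2=\beta$. Then $r_1+r_2\le1+\beta$ and $|r_1-r_2|\le1-\beta$. Taking real and imaginary parts of their sum gives
\[
 \Bigl(1+\frac{\alpha\operatorname{Re}\nu}{1+\beta}\Bigr)^2+\Bigl(\frac{\alpha\operatorname{Im}\nu}{1-\beta}\Bigr)^2\le1.
\]
Now use $(1+u)^2\ge1+2u$.
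\end{proof}

\subsection{Barabanov norms at small step-sizes}

\begin{lemma}\label{lem:uniform}
Let $\mathcal B$ be finite and irreducible, with $\rho(I+t\mathcal B)\le1$ for $0<t\le\bar\alpha$. Each of these families has a Barabanov norm. There is $L<\infty$, independent of $t$, such that $\|B\|\le L$ for all $B\in\mathcal B$ in every such norm.
\end{lemma}
\begin{proof}
The families $I+t\mathcal B$ and $\mathcal B$ have the same invariant subspaces, so (J4) applies. Scale each Barabanov norm to have maximum one on the Euclidean unit sphere. It suffices to bound their minima on this sphere below by some $c>0$, since then $\|B\|\le\|B\|_2/c$.

Suppose instead that norms $p_j$, with step-sizes $t_j$, have minima tending to zero. They are $1$-Lipschitz. Along a subsequence, $t_j\to t\in[0,\bar\alpha]$ and $p_j$ converges locally uniformly to a seminorm $p$. The kernel of $p$ is neither $\{0\}$ nor the whole space.

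Fix $B\in\mathcal B$. We have $p_j((I+t_jB)x)\le p_j(x)$ for all $x$. If $t>0$, then $p((I+tB)x)\le p(x)$. If $t=0$, then $(I+t_jB)^{\lfloor u/t_j\rfloor}\to e^{uB}$, so $p(e^{uB}x)\le p(x)$ for all $u\ge0$. In either case the kernel of $p$ is invariant under $B$, which contradicts irreducibility.
\end{proof}

\subsection{Martingale concentration}

\begin{lemma}[Freedman~\cite{freedman}]\label{lem:freedman}
Let $X_1,\dots,X_k$ be martingale differences with $|X_j|\le c$, whose conditional variances sum to at most $\sigma^2$ almost surely. For every $\ell>0$,
\[
 \mathbb P\Bigl(\Bigl|\sum_jX_j\Bigr|>\sqrt{2\sigma^2\ell}+\tfrac23c\ell\Bigr)\le2e^{-\ell}.
\]
\end{lemma}

\end{document}
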